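\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\SG}{\mathsf{SG}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Solve}{\mathsf{Solve}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{First-Order Methods with Logarithmic Dependence on Quadratic Growth, and Why the Logarithm Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Kroer reduce Fisher market equilibrium to minimizing $h(Ax)+\langle q,x\rangle$ over a polytope, with $h$ $L$-smooth and $\mu$-strongly convex, and prove that projected gradient converges linearly. The rate is governed by a quadratic growth constant, which the linear term can shrink by an arbitrarily large factor $\Lambda$. Projected gradient pays a factor $\Lambda$ for this, and accelerated methods pay $\sqrt\Lambda$. We give a method with the same oracles that pays only an additive logarithm: for small $\epsilon$ it takes $O(\chi(\sqrt{L/\mu}+\log\Lambda)\log(1/\epsilon))$ iterations, where $\chi$ is a Hoffman condition number that does not involve $q$. The bound extends to $h(Ax)+g(x)$ with $g$ polyhedral. For this class we prove that every deterministic method needs $\Omega(\chi(\sqrt{L/\mu}+\log\Lambda/\log\chi)\log(1/\epsilon))$ proximal steps. This determines the optimal linear rate up to a factor $\log\chi$ and rules out any linear rate that is independent of the growth constant. For markets with linear and quasilinear utilities, the valuations enter the resulting iteration bound only through the range of the equilibrium prices.
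\end{abstract}

\section{Introduction}

Market equilibria are used to divide goods fairly and to pace budgets in ad auctions. Such markets can have millions of participants, which favors algorithms that only sweep over the nonzero valuations. Gao and Kroer \cite{GK} showed that one such algorithm, projected gradient (PG), converges linearly. Their rate, however, can be arbitrarily close to $1$ in a market with two buyers and two items. This paper asks how much of that slowdown a first-order method must accept.

\paragraph{Market equilibrium.} A Fisher market has $n$ buyers with budgets $B_i$ and $m$ divisible items in unit supply. At equilibrium, each buyer receives a best affordable bundle and every item with a positive price is sold out. For linear and quasilinear (QL) utilities with valuations $v_{ij}$, equilibrium bids minimize a strictly convex function of the prices plus a linear function of the bids, whose coefficients are $-\log v_{ij}$ up to a constant \cite{Shm,BDX,GK}. Moving money around a cycle of buyers and items leaves the prices unchanged. If the valuations along the cycle nearly balance, the objective is nearly flat in that direction, and gradient steps make little progress.

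\paragraph{First-order methods.} The convex programs of \cite{GK} all take the form
\begin{equation}\label{eq:std}
\min_{x\in\cX}\ h(Ax)+\langle q,x\rangle ,
\end{equation}
where $\cX\subset\RR^d$ is a polytope, $A\in\RR^{r\times d}$ is nonzero, and $h:\RR^r\to\RR$ is convex, has an $L$-Lipschitz gradient, and is $\mu$-strongly convex on $A\cX$. We work with the composite version
\begin{equation}\label{eq:comp}
F^*=\min_x\ F(x),\qquad F(x)=h(Ax)+g(x),
\end{equation}
where $g$ is a polyhedral convex function whose domain is a polytope $\cX$. Problem \eqref{eq:std} is the case $g=\langle q,\cdot\rangle$ on $\cX$, in which $\prox_{\gamma g}(v)=\Pi_\cX(v-\gamma q)$. An \emph{iteration} consists of $O(1)$ evaluations of $\nabla h$ and $\prox_{\gamma g}$ and $O(1)$ products of $A$ or $A^\top$ with a vector. Arithmetic is exact.

Known linear rates rest on error bounds \cite{LT,WL,BS}, which give \emph{quadratic growth} away from the optimal set $\cX^*$:
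\begin{equation}\label{eq:qg}
F(x)-F^*\ge\tfrac\lambda2\dist(x,\cX^*)^2\qquad\text{for all }x\in\cX .
\end{equation}
To reduce the objective gap by a factor $\epsilon$, PG takes $O(\frac{L\|A\|^2}{\lambda}\log\frac1\epsilon)$ iterations \cite[Theorems 2--4]{GK}. The best bound we know of is $O(\sqrt{L\|A\|^2/\lambda}\,\log\frac1\epsilon)$, for the restarted fast gradient method of Necoara, Nesterov and Glineur \cite{NNG}.

The constant $\lambda$ depends on $q$. Take $\cX=[0,1]^2$, $h(Ax)=x_1^2/2$, $q=(0,\delta)$ and $x^0=(0,1)$. Then $\lambda\le2\delta$, and PG with unit stepsize needs $1/(2\delta)$ steps to halve the gap. (This example also shows that the Hoffman constant in \cite[Theorem 3]{GK} must be read as that of $A$ with the row $q^\top$ appended, as in the lemma of Beck and Shtern \cite{BS} on which the theorem rests.)

Later linear rates for markets, for block-coordinate \cite{NGK} and primal-dual methods \cite{PDHCG}, also rely on instance-dependent growth constants. Chen, Jiang and So \cite{CJS} obtain $\tilde O(1/\sqrt\epsilon)$ iterations, with exact recovery once the error is below an instance-dependent gap. Two-stage analyses \cite{LY,DILY} give better local rates, but only after an identification phase whose bound grows polynomially with near-degeneracy. The work closest in aim to ours is that of Cole, Hertrich, Tao and V\'egh \cite{CHTV}. For linear programs, they give a first-order method whose iteration count is polynomial in the dimensions and in the circuit imbalance of the constraint matrix, cubic in $\log(1/\epsilon)$, and only logarithmic in the cost vector.

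\paragraph{Summary of contributions.} Let $H$ bound the Hoffman constants of $A$ relative to the faces of $\cX$ (\S\ref{sec:upper} gives the definition for general $g$). Put
\begin{equation}\label{eq:params}
\chi=\|A\|H,\qquad \kappa=\chi\sqrt{L/\mu},\qquad \Lambda=\max\Big\{3,\frac{\mu}{\lambda H^2}\Big\}.
\end{equation}
Neither $\chi$ nor $\kappa$ depends on $q$. When $q=0$ one can take $\lambda=\mu/H^2$, so $\Lambda$ measures the growth lost to the linear term. For $\epsilon\le(\kappa\Lambda)^{-6}$, the iteration counts compare as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Projected gradient \cite{GK} & $O(\kappa^2\Lambda\,\log(1/\epsilon))$\\
Restarted fast gradient \cite{NNG} & $O(\kappa\sqrt\Lambda\,\log(1/\epsilon))$\\
Theorem \ref{thm:upper} & $O((\kappa+\chi\log\Lambda)\log(1/\epsilon))$\\
Any deterministic method (Theorem \ref{thm:lower}) & $\Omega((\kappa+\chi\log\Lambda/\log\chi)\log(1/\epsilon))$\\
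\bottomrule
\end{tabular}
\end{center}
Our upper bound is free of the dimension, and the method does not need to know $\lambda$. The logarithm is added to $\sqrt{L/\mu}$ and does not multiply it, so the accelerated rate of the case $q=0$ is retained for $\Lambda$ as large as $\exp(\sqrt{L/\mu})$. The lower bound is unconditional for \eqref{eq:comp}. For the subclass \eqref{eq:std}, it applies to methods whose iterates stay in a ball of any prescribed radius. To our knowledge, the $\log\Lambda$ term has not appeared in earlier lower bounds. In \S\ref{sec:market} we bound $H$ explicitly for linear and QL markets. All proofs are in the Appendix.

\paragraph{Notation.} Unmarked norms are Euclidean or spectral, and $\log$ is natural. We write $\Pi_\cX$ for the Euclidean projection and $\prox_{\gamma g}(v)=\argmin_x\{\gamma g(x)+\frac12\|x-v\|^2\}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

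\section{Linear convergence of first-order methods}\label{sec:upper}

For a polytope $\cC$, the relative Hoffman constant $H_\cC(A)$ is the least number with
\[
\dist\big(x,\{x'\in\cC:Ax'=z\}\big)\le H_\cC(A)\,\|Ax-z\|\qquad\text{for all }x\in\cC,\ z\in A\cC .
\]
It is finite \cite{Hof}. A \emph{cell} of $g$ is a set $\argmin_x\{g(x)+\langle c,x\rangle\}$ with $c\in\RR^d$. There are finitely many cells. Throughout, $H$ is a number such that
\[
H\ge 1/\|A\|\qquad\text{and}\qquad H\ge H_\cC(A)\ \text{ for every cell }\cC .
\]
For \eqref{eq:std} the cells are the faces of $\cX$, whatever $q$ is. If $\cX=\{x:Cx\le e\}$, every face is described by rows of $\pm C$. Hence the classical Hoffman constant of the matrix with the rows of $A$ and $C$, which \cite{GK} uses to bound $H_\cX(A)$, bounds $H_\cC(A)$ for all faces as well.

\begin{theorem}\label{thm:upper}
For problem \eqref{eq:comp}, there are deterministic methods that take $\mu,L,\|A\|,H$ and $x^0\in\cX$ as input and have the following guarantees.
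\begin{itemize}
\item[(i)] Given $R\ge\dist(x^0,\cX^*)$, $R>0$, and $\eta\in(0,\frac12]$, the first method returns $x\in\cX$ and $s\in\partial F(x)$ with $\|s\|\le\eta\mu R/H^2$ in
\[O\big(\kappa\log(1/\eta)+\chi\log^2(1/\eta)\big)\]
iterations. Moreover, $\|Ax-Ax^*\|\le\eta R/H$ for every $x^*\in\cX^*$.
\item[(ii)] Suppose that \eqref{eq:qg} holds, with $\lambda$ unknown to the method. For every $\epsilon\in(0,1)$, the second method reaches $x\in\cX$ with $F(x)-F^*\le\epsilon(F(x^0)-F^*)$ in
\[O\big((\kappa+\chi\log\Lambda)\log(\kappa\Lambda/\epsilon)\big)\]
iterations.
\end{itemize}
\end{theorem}

The methods separate two tasks. Locating $Ax^*$ is a strongly convex problem. Moving along the kernel of $A$ is a linear program in which $h$ plays no role, so that work need not be charged the factor $\sqrt{L/\mu}$. For $z\in A\cX$ and $c\in\RR^d$, define
\[
\varphi_c(z)=\min\{g(x)+\langle c,x\rangle:Ax=z\},
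\]
with $\varphi_c=+\infty$ outside $A\cX$. Let $\cP(z,c)$ be the set of minimizers and $\cD(z,c)=-\partial\varphi_c(z)$ the set of dual solutions. Both are nonempty, since $\cX$ is compact and $\varphi_c$ is polyhedral. Let $z(c)$ be the minimizer of $h+\varphi_c$. The minimizers of $F+\langle c,\cdot\rangle$ form the set $\cX^*(c)=\cP(z(c),c)$.

Part (a) of the next lemma is a version of the classical sensitivity theorem for linear programs \cite{CGST,MS}. We deduce (b) and (c) from it with the same constant.

\begin{lemma}\label{lem:prox}
Let $z,z'\in A\cX$ and $c,c'\in\RR^d$.
\begin{itemize}
\item[(a)] If $x\in\cP(z,c)$, then $\dist(x,\cP(z',c))\le H\|z-z'\|$.
\item[(b)] If $y\in\cD(z,c)$, then $\dist(y,\cD(z,c'))\le H\|c-c'\|$.
\item[(c)] $\|z(c)-z(c')\|\le H\|c-c'\|/\mu$.
\end{itemize}
\end{lemma}

All proximal steps are taken inside a known subroutine for making a subgradient small \cite{LPR,LOZ}. We include a short proof, by the accumulated regularization of \cite{AZ,LOZ}.

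\begin{lemma}\label{lem:sg}
Let $\phi$ be convex with an $M$-Lipschitz gradient, and let $\delta\in(0,1]$. There is a procedure $\SG(\phi,\bar x,\delta)$ that makes $O(\delta^{-1/2})$ evaluations of $\nabla\phi$ and $\prox_{\gamma g}$ and returns $x\in\cX$ and $s\in\nabla\phi(x)+\partial g(x)$ with $\|s\|\le\delta M\dist(\bar x,\argmin(\phi+g))$.
\end{lemma}

\paragraph{Squaring the accuracy.} Let $\eta_k=2^{-2^k}/9$, so that $\eta_0=1/18$ and $\eta_{k}=9\eta_{k-1}^2$. Each procedure below returns an exact solution of a slightly perturbed problem. Algorithm \ref{alg:refine} handles the linear program by correcting the cost and the right-hand side in turn, an idea familiar from double scaling \cite{AGOT} and iterative refinement \cite{GSW}. It needs four recursive calls to square its accuracy. Algorithm \ref{alg:solve} needs only two calls to itself and one to Algorithm \ref{alg:refine}. This is why $\kappa$ multiplies a single logarithm in Theorem \ref{thm:upper}.

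\begin{algorithm}[ht]
\caption{$(x,y,c')\leftarrow\Refine_k(\bar x,\bar y,z,c,R,\rho)$}\label{alg:refine}
If $k=0$: let $\beta=\frac{2H\rho}{\eta_0R}$ and $\phi(x)=\langle c,x\rangle+\langle\bar y,Ax\rangle+\frac\beta2\|Ax-z\|^2$. Compute $(x,s)=\SG(\phi,\bar x,\frac{\eta_0^2}{4\chi^2})$ and return $(x,\ \bar y+\beta(Ax-z),\ c-s)$.

If $k\ge1$, with $\eta=\eta_{k-1}$:
\begin{enumerate}
\item $(x_1,y_1,c_1)=\Refine_{k-1}(\bar x,\bar y,z,c,R,\rho)$.
\item $(x_2,y_2,c_2)=\Refine_{k-1}(\bar x,y_1,Ax_1,c,2R,\eta\rho)$.
\item $(x_3,y_3,c_3)=\Refine_{k-1}(x_2,\bar y,z,c_2,3\eta R,2\rho)$.
\item Return $\Refine_{k-1}(x_2,y_3,Ax_3,c_2,6\eta R,2\eta\rho)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$(x,c')\leftarrow\Solve_k(\bar x,c,R)$}\label{alg:solve}
If $k=0$: let $\phi(x)=h(Ax)+\langle c,x\rangle$. Compute $(x,s)=\SG(\phi,\bar x,\eta_0/\kappa^2)$ and return $(x,c-s)$.

If $k\ge1$, with $\eta=\eta_{k-1}$:
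\begin{enumerate}
\item $(x_1,c_1)=\Solve_{k-1}(\bar x,c,R)$.
\item $(x_2,y_2,c_2)=\Refine_{k-1}(\bar x,\nabla h(Ax_1),Ax_1,c,2R,\eta\mu R/H)$.
\item Return $\Solve_{k-1}(x_2,c_2,4\eta R)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Let $z\in A\cX$ and $R,\rho>0$, with $\dist(\bar x,\cP(z,c))\le R$ and $\dist(\bar y,\cD(z,c))\le\rho$. Then $\Refine_k$ takes $O(4^k\chi)$ iterations, and its output satisfies
\[
x\in\cP(Ax,c'),\qquad y\in\cD(Ax,c'),\qquad H\|Ax-z\|\le\eta_kR,\qquad H\|c'-c\|\le\eta_k\rho .
\]
\end{lemma}

\begin{lemma}\label{lem:solve}
For every $R>0$, $\Solve_k$ takes $O(2^k\kappa+4^k\chi)$ iterations and returns $x\in\cX^*(c')$. If $\dist(\bar x,\cX^*(c))\le R$, then $\|c'-c\|\le\eta_k\mu R/H^2$.
\end{lemma}

\noindent\textbf{Remark.} If $H$ is unknown, one can run the first method with the guesses $1/\|A\|,2/\|A\|,4/\|A\|,\dots$ until $\|s\|$ meets the target, as in \cite{CHTV}. The costs sum geometrically, and $\eta$ is replaced by $\eta/\chi^2$ inside the logarithms. Also, $H$ is a worst case over all cells, so an instance may have $\lambda\gg\mu/H^2$. On such an instance the bound of \cite{NNG} is the better one, and the two methods can be interleaved.

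\section{Lower bounds}\label{sec:lower}

We give the method full knowledge of $A$, $h$ and all parameters, and count only its accesses to $g$. A query is a pair $(v,\gamma)$ with $\gamma>0$, and its answer is $\prox_{\gamma g}(v)$. The queries and the output may be arbitrary deterministic functions of earlier answers. Let $\mathcal I(\chi,\mu,\Lambda)$ be the class of instances of \eqref{eq:comp}, in any dimension, for which $L=\|A\|=1$, $h$ is $\mu$-strongly convex, $H=\chi$ is admissible, \eqref{eq:qg} holds with $\lambda=\mu/(\Lambda\chi^2)$, and $x^0=0$ has $F(x^0)-F^*\le\frac12$. Here $\kappa=\chi/\sqrt\mu$.

\begin{theorem}\label{thm:lower}
Let $\chi\ge16$, $\mu\in(0,1]$, $\Lambda\ge3$ and $0<\epsilon\le(\kappa\Lambda)^{-6}$, and let $T$ be an integer with
\[
T<\frac1{1344}\Big(\kappa+\frac{\chi\log\Lambda}{\log\chi}\Big)\log\frac1\epsilon .
\]
\begin{itemize}
\item[(i)] For every deterministic method that makes at most $T$ queries, there is an instance in $\mathcal I(\chi,\mu,\Lambda)$ on which its output has $F(x)-F^*>\epsilon/2$.
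\item[(ii)] Let $\Gamma>0$ be arbitrary. For every deterministic method for \eqref{eq:std} that knows $A,h,q$ and makes at most $T$ queries to $\Pi_\cX$, there is an instance of \eqref{eq:std} in $\mathcal I(\chi,\mu,\Lambda)$ on which either its output has $F(x)-F^*>\epsilon/2$ or one of the projected points has norm greater than $\Gamma$.
\end{itemize}
\end{theorem}

Thus Theorem \ref{thm:upper}(ii) is optimal up to a factor $\log\chi$. It is optimal up to a constant when $\chi$ is bounded or $\log\Lambda=O(\sqrt{L/\mu})$. Since $\Lambda$ is arbitrary, no deterministic method for \eqref{eq:comp} satisfies a bound $F(x^t)-F^*\le C\varrho^t(F(x^0)-F^*)$ in which $C$ and $\varrho<1$ depend only on $\chi$ and $L/\mu$.

The squared logarithm in Theorem \ref{thm:upper}(i) is necessary too. Given $\eta\le(2\kappa)^{-7}$, take $\Lambda=\eta^{-1/7}$ and $R=\lambda^{-1/2}$, which bounds $\dist(x^0,\cX^*)$. By \eqref{eq:qg}, a point with a subgradient of norm $\|s\|\le\eta\mu R/H^2$ has gap at most $2\|s\|^2/\lambda\le2\eta^2\Lambda^2$. Theorem \ref{thm:lower} with $\epsilon=4\eta^2\Lambda^2=4\Lambda^{-12}$ shows that finding such a point takes $\Omega(\kappa\log(1/\eta)+\chi\log^2(1/\eta)/\log\chi)$ queries.

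\paragraph{Idea of the construction.} We start with a quadratic $g$ made of $2\times2$ blocks at $J\approx\log\Lambda/\log\chi$ scales. Within a scale, the blocks are indexed by a real parameter $u$. After a hidden rotation in the manner of Nemirovsky \cite{Nem}, everything the method can compute is a rational function of $u$, and each query adds one pole. The blocks of a scale have constant determinant. As a result, the new pole helps only at the $O(1)$ scales that match the stepsize $\gamma$, and even there it reduces the error by only a factor $1-O(1/\chi)$. Each scale therefore needs its own $\Omega(\chi\log(1/\epsilon))$ queries. Finally, we interpolate $g$ through the answers to make it polyhedral.

The estimate we use for rational functions with prescribed poles is classical \cite{Wal}. A product of two logarithms arises for a similar reason in Zolotarev's problem and in the ADI iteration \cite{BT}. Lower bounds of the type $\kappa\log(1/\epsilon)$ are known for related problems (see \cite{SCKR}); here that term comes out of the same construction.

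\section{Linear and quasi-linear utilities}\label{sec:market}

Assume that $v$ has no zero row or column. Let $b_{ij}$ be the bid of buyer $i$ on item $j$, present only if $v_{ij}>0$, and let $p_j(b)=\sum_ib_{ij}$. Under QL utilities there is also a variable $b_{i0}$ for unspent money. The equilibrium prices $p^*$ are unique and equal $p(b)$ for every solution of
\begin{equation}\label{eq:shm}
\min_{b\ge0}\ \sum_{j=1}^mp_j(b)\log p_j(b)-\sum_i\sum_{j\ge1}(1+\log v_{ij})b_{ij}\quad\text{s.t.}\quad\sum_jb_{ij}=B_i\ \text{ for all }i ,
\end{equation}
by \cite{Shm} in the linear case and \cite[Lemma 2]{GK} in the QL case. Let $0<\underline p\le p_j^*\le\bar p$ for all $j$. By \cite[Lemmas 2 and 12]{GK}, one may take $\underline p=\min_j\max_i\frac{v_{ij}B_i}{\|v_i\|_1}$ and $\bar p=\|B\|_1$ for linear utilities, and $\underline p=\min_j\max_i\frac{v_{ij}B_i}{\|v_i\|_1+B_i}$ and $\bar p=\max_{ij}v_{ij}$ for QL utilities.

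Following \cite{GK}, we replace $p\log p$ outside $[\underline p/2,2\bar p]$ by its quadratic Taylor extensions. Then \eqref{eq:shm} has the form \eqref{eq:std} with $Ab=p(b)$, $\|A\|\le\sqrt n$, $\mu=1/(2\bar p)$ and $L=2/\underline p$. An iteration costs $O(1)$ sweeps over the nonzero valuations and $O(1)$ simplex projections per buyer.

\begin{lemma}\label{lem:market}
For \eqref{eq:shm}, $H=\sqrt{2m\min\{n,m\}}$ is admissible.
\end{lemma}

\begin{corollary}\label{cor:market}
Let $\epsilon\in(0,\frac12]$ and $\ell=\log\frac{\|B\|_1}{\epsilon\underline p}$. In
\[
O\Big(\sqrt{nm\min\{n,m\}}\,\Big(\sqrt{\bar p/\underline p}+\ell\Big)\,\ell\Big)
\]
iterations, the method of Theorem \ref{thm:upper}(i) finds feasible bids $b$ with $|p_j(b)-p_j^*|\le\epsilon p_j^*$ for all $j$. These bids solve \eqref{eq:shm} exactly for some valuations $v'$ with $e^{-\epsilon}v_{ij}\le v'_{ij}\le e^{\epsilon}v_{ij}$.
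\end{corollary}

\noindent\textbf{Remark.} The constants behind the earlier rates cannot be bounded in terms of $n$, $m$ and the price range. Take two linear buyers with unit budgets, $v_{11}=v_{22}=e^\delta$ and $v_{12}=v_{21}=1$. Uniform bids have gap $\delta$ in \eqref{eq:shm} and lie at distance $1$ from the optimum, so $\lambda\le2\delta$. In the Eisenberg--Gale formulation of \cite[Theorem 5]{GK}, the uniform allocation shows that $H_\cX(A)\ge\sqrt2/(e^\delta-1)$. Our comparison is among first-order methods: algorithms based on interior points and dynamic graph data structures have better asymptotic running times for linear markets \cite{JLSZ}. The Leontief program of \cite{GK} has $q=0$, and there we do not improve on \cite{NNG}.

\section{Conclusions}

For the structured programs used in market equilibrium computation, losing a factor $\Lambda$ in quadratic growth costs $O(\chi\log\Lambda)$ extra iterations per digit of accuracy. With a general polyhedral term, $\Omega(\chi\log\Lambda/\log\chi)$ iterations per digit are unavoidable. We leave open the factor $\log\chi$, lower bounds for randomized methods, and the removal of the radius $\Gamma$ from Theorem \ref{thm:lower}(ii). Our hard instances are high-dimensional and are not markets, so methods that exploit the network structure of \eqref{eq:shm} may do better than Corollary \ref{cor:market}.

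\begin{thebibliography}{99}\small
\bibitem{AGOT} R. K. Ahuja, A. V. Goldberg, J. B. Orlin and R. E. Tarjan, \emph{Finding minimum-cost flows by double scaling}, Math. Program. 53 (1992).
\bibitem{AZ} Z. Allen-Zhu, \emph{How to make the gradients small stochastically}, NeurIPS 2018.
\bibitem{BS} A. Beck and S. Shtern, \emph{Linearly convergent away-step conditional gradient for non-strongly convex functions}, Math. Program. 164 (2017).
\bibitem{FISTA} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{BDX} B. Birnbaum, N. R. Devanur and L. Xiao, \emph{Distributed algorithms via gradient descent for Fisher markets}, EC 2011.
\bibitem{CJS} H. Chen, C. Jiang and A. M.-C. So, \emph{Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium}, arXiv:2510.07759.
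\bibitem{CHTV} R. Cole, C. Hertrich, Y. Tao and L. A. V\'egh, \emph{A first order method for linear programming parameterized by circuit imbalance}, arXiv:2311.01959.
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Program. 34 (1986).
\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu and J. Yang, \emph{Active set identification and rapid convergence for degenerate primal-dual problems}, arXiv:2602.10436.
\bibitem{GK} Y. Gao and C. Kroer, \emph{First-order methods for large-scale market equilibrium computation}, NeurIPS 2020, arXiv:2006.06747.
\bibitem{GSW} A. M. Gleixner, D. E. Steffy and K. Wolter, \emph{Iterative refinement for linear programming}, INFORMS J. Comput. 28 (2016).
\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952).
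\bibitem{JLSZ} S. Jiang, L. Li, A. Sidford and C. Zhang, \emph{Two-sparse finite-sum optimization}, arXiv:2612.06765.
\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang, \emph{Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization}, arXiv:2310.12139.
\bibitem{LPR} J. Lee, C. Park and E. K. Ryu, \emph{A geometric structure of acceleration and its role in making gradients small fast}, NeurIPS 2021.
\bibitem{PDHCG} H. Liu, Y. Huang, H. Li, D. Ge and Y. Ye, \emph{PDHCG: A scalable first-order method for large-scale competitive market equilibrium computation}, arXiv:2506.06258.
\bibitem{LY} H. Lu and J. Yang, \emph{On the geometry and refined rate of primal-dual hybrid gradient for linear programming}, arXiv:2307.03664.
\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res. 46 (1993).
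\bibitem{MS} O. L. Mangasarian and T.-H. Shiau, \emph{Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems}, SIAM J. Control Optim. 25 (1987).
\bibitem{NGK} T. Nan, Y. Gao and C. Kroer, \emph{Fast and interpretable dynamics for Fisher markets via block-coordinate updates}, AAAI 2023.
\bibitem{NNG} I. Necoara, Yu. Nesterov and F. Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program. 175 (2019).
\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity 8 (1992).
\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev and P. Richt\'arik, \emph{An optimal algorithm for strongly convex minimization under affine constraints}, arXiv:2102.11079.
\bibitem{Shm} V. I. Shmyrev, \emph{An algorithm for finding equilibrium in the linear exchange model with fixed budgets}, J. Appl. Ind. Math. 3 (2009).
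\bibitem{Wal} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, AMS, 1935.
\bibitem{WL} P.-W. Wang and C.-J. Lin, \emph{Iteration complexity of feasible descent methods for convex optimization}, J. Mach. Learn. Res. 15 (2014).
\end{thebibliography}

\appendix

\section{Linear convergence of first-order methods}

Minimizing first over $\{x:Ax=z\}$ and then over $z$ shows that
\begin{equation}\label{eq:kkt}
x\in\argmin\{g+\langle c+A^\top y,\cdot\rangle\}\quad\Longleftrightarrow\quad x\in\cP(Ax,c)\ \text{ and }\ y\in\cD(Ax,c).
\end{equation}
In particular, if $x$ minimizes $\tilde h(A\cdot)+\langle c,\cdot\rangle+g$ for a differentiable convex $\tilde h$, then both sides of \eqref{eq:kkt} hold with $y=\nabla\tilde h(Ax)$.

\subsection{Proof of Lemma \ref{lem:prox}}

(a) Fix $c$, and let $\cC(y)$ be the cell on the left of \eqref{eq:kkt}. By \eqref{eq:kkt}, every $w\in A\cX$ lies in some $A\cC(y)$, and $\cP(w,c)=\{x\in\cC(y):Ax=w\}$ whenever $w\in A\cC(y)$. The sets $A\cC(y)$ are finitely many polytopes. So the segment $[z,z']$ can be divided into consecutive pieces $[z_i,z_{i+1}]$, each contained in one of them. The Hoffman inequality for the corresponding cell moves any point of $\cP(z_i,c)$ into $\cP(z_{i+1},c)$ over a distance of at most $H\|z_{i+1}-z_i\|$. Summing over the pieces gives (a).

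For the other parts we first show that
\begin{equation}\label{eq:lip}
\varphi_{c'}-\varphi_c\ \text{ is $H\|c'-c\|$-Lipschitz on }A\cX .
\end{equation}
Let $c_t=c+t(c'-c)$. The function $t\mapsto\varphi_{c_t}(z)$ is concave and Lipschitz, and $\langle c'-c,x\rangle$ is a supergradient at $t$ for every $x\in\cP(z,c_t)$. So this number equals the derivative wherever the derivative exists. By (a), the derivatives for $z$ and $z'$ differ by at most $H\|c'-c\|\|z-z'\|$ for almost every $t$. Integrating over $[0,1]$ gives \eqref{eq:lip}.

(b) The point $z$ minimizes $\varphi_c+\langle y,\cdot\rangle$. By \eqref{eq:lip}, it also minimizes $\varphi_{c'}+\langle y,\cdot\rangle+H\|c'-c\|\,\|\cdot-z\|$. The subdifferential sum rule gives $w$ with $\|w\|\le H\|c'-c\|$ and $y+w\in\cD(z,c')$.

(c) Let $z=z(c)$ and $z'=z(c')$. Strong convexity gives $(h+\varphi_c)(z')\ge(h+\varphi_c)(z)+\frac\mu2\|z-z'\|^2$, and the same with the roles exchanged. Adding the two inequalities and using \eqref{eq:lip} yields $\mu\|z-z'\|^2\le H\|c'-c\|\|z-z'\|$. \qed

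\subsection{Proof of Lemma \ref{lem:sg}}

We use the guarantee of FISTA \cite[Theorem 4.4]{FISTA}: on a convex composite problem whose smooth part has an $M$-Lipschitz gradient, $N$ steps from $x_0$ leave a gap of at most $2M\|x_0-x^*\|^2/(N+1)^2$, for any minimizer $x^*$.

Let $\sigma_k=4^{k-1}\delta M/5$, and let $K$ be the first index with $\sigma_K\ge M$. Put $\Phi_0=\phi+g$ and $x_0=\bar x$. Let $x_0^*$ be the minimizer of $\Phi_0$ nearest to $x_0$, and let $R=\|x_0-x_0^*\|$. For $k=1,\dots,K$, let $\Phi_k=\Phi_{k-1}+\frac{\sigma_k}2\|\cdot-x_{k-1}\|^2$, with minimizer $x_k^*$. Obtain $x_k$ by $\lceil16\sqrt{M/\sigma_k}\rceil$ steps of FISTA on $\Phi_k$ from $x_{k-1}$. The added quadratics are grouped with $g$, so each step uses one evaluation of $\prox_{\gamma g}$. The total number of steps is $O(\delta^{-1/2})$.

Since $\Phi_k(x_k^*)\le\Phi_k(x_{k-1}^*)$ and $x_{k-1}^*$ minimizes $\Phi_{k-1}$, we have $\|x_k^*-x_{k-1}\|\le\|x_{k-1}^*-x_{k-1}\|$. The FISTA bound and $\sigma_k$-strong convexity give $\|x_k-x_k^*\|\le\frac18\|x_{k-1}-x_k^*\|$. Hence $\|x_k-x_k^*\|\le8^{-k}R$ and $\|x_k-x_{k-1}\|\le9\cdot8^{-k}R$.

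Let $x$ be the result of one proximal gradient step on $\Phi_K$ from $x_K$ with stepsize $1/M$. This step is nonexpansive and fixes $x_K^*$, so $\|x-x_K\|\le2\cdot8^{-K}R$. Backward induction gives $\|x-x_k\|\le2\cdot8^{-k}R$ for all $k$. The optimality condition of the step says that
\[
s:=\nabla\phi(x)-\nabla\phi(x_K)-M(x-x_K)-\sum_{k=1}^K\sigma_k(x-x_{k-1})\ \in\ \nabla\phi(x)+\partial g(x).
\]
Finally, $\|s\|\le4\sigma_K8^{-K}R+\sum_k2\sigma_k8^{1-k}R\le5\sigma_1R=\delta MR$. \qed

\subsection{Proof of Lemma \ref{lem:refine}}

\paragraph{The case $k=0$.} Let $c'$ be any vector, and let $x$ minimize $\langle c',\cdot\rangle+\langle\bar y,A\cdot\rangle+\frac\beta2\|A\cdot-z\|^2+g$. By \eqref{eq:kkt}, $x\in\cP(Ax,c')$ and $y:=\bar y+\beta(Ax-z)\in\cD(Ax,c')$. For every $y'\in\cD(z,c')$, monotonicity of $\partial\varphi_{c'}$ gives $\langle y'-y,Ax-z\rangle\ge0$, and so $\beta\|Ax-z\|\le\|y'-\bar y\|$. By Lemma \ref{lem:prox}(b),
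\begin{equation}\label{eq:alm}
H\|Ax-z\|\le\frac{H}{\beta}\big(\rho+H\|c'-c\|\big)=\frac{\eta_0R}{2}\Big(1+\frac{H\|c'-c\|}{\rho}\Big).
\end{equation}
First apply this with $c'=c$ to a minimizer $\hat x$ of $\phi+g$. Every point of $\cP(A\hat x,c)$ also minimizes $\phi+g$, so Lemma \ref{lem:prox}(a) gives $\dist(\bar x,\argmin(\phi+g))\le2R$. By Lemma \ref{lem:sg} with $M=\beta\|A\|^2$, the call to $\SG$ takes $O(\chi)$ iterations and
\[
H\|s\|\le H\cdot\frac{\eta_0^2}{4\chi^2}\cdot\beta\|A\|^2\cdot2R=\eta_0\rho .
\]
The returned $x$ is an exact minimizer for $c'=c-s$. This gives the two inclusions, and \eqref{eq:alm} gives $H\|Ax-z\|\le\eta_0R$.

\paragraph{The case $k\ge1$.} Let $(x_4,y_4,c_4)$ be the output of the last call, and write $z_i=Ax_i$. For each call, we check the hypotheses with Lemma \ref{lem:prox}(a,b) and then apply the induction hypothesis, which also gives $x_i\in\cP(z_i,c_i)$ and $y_i\in\cD(z_i,c_i)$.
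\begin{enumerate}
\item The hypotheses hold by assumption. So $H\|z_1-z\|\le\eta R$ and $H\|c_1-c\|\le\eta\rho$.
\item We have $\dist(\bar x,\cP(z_1,c))\le R+\eta R\le 2R$ and $\dist(y_1,\cD(z_1,c))\le\eta\rho$. So $H\|z_2-z_1\|\le2\eta R$ and $H\|c_2-c\|\le\eta^2\rho$.
\item We have $\dist(x_2,\cP(z,c_2))\le H\|z_2-z\|\le3\eta R$ and $\dist(\bar y,\cD(z,c_2))\le\rho+\eta^2\rho\le2\rho$. So $H\|z_3-z\|\le3\eta^2R$ and $H\|c_3-c_2\|\le2\eta\rho$.
\item We have $\dist(x_2,\cP(z_3,c_2))\le H\|z_2-z_3\|\le6\eta R$ and $\dist(y_3,\cD(z_3,c_2))\le2\eta\rho$. So $H\|z_4-z_3\|\le6\eta^2R$ and $H\|c_4-c_2\|\le2\eta^2\rho$.
\end{enumerate}
Therefore $H\|z_4-z\|\le9\eta^2R=\eta_kR$ and $H\|c_4-c\|\le3\eta^2\rho\le\eta_k\rho$. There are $4^k$ calls at level $0$. \qed

\subsection{Proof of Lemma \ref{lem:solve}}

The output always comes from a call to $\Solve_0$, for which $x\in\cX^*(c-s)$ by Lemma \ref{lem:sg}. The cost $T_k$ satisfies $T_0=O(\kappa)$ and $T_k=2T_{k-1}+O(4^k\chi)$, so $T_k=O(2^k\kappa+4^k\chi)$.

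Now assume $\dist(\bar x,\cX^*(c))\le R$, and put $\sigma=\mu R/H^2$. For $k=0$, Lemma \ref{lem:sg} gives $\|s\|\le\eta_0\kappa^{-2}L\|A\|^2R=\eta_0\sigma$.

Let $k\ge1$. After step 1 we have $\|c_1-c\|\le\eta\sigma$ and $Ax_1=z(c_1)$, and $\nabla h(Ax_1)\in\cD(Ax_1,c_1)$ by \eqref{eq:kkt}. Lemma \ref{lem:prox}(c) gives $H\|Ax_1-z(c)\|\le\eta R$. By Lemma \ref{lem:prox}(a,b),
\[
\dist(\bar x,\cP(Ax_1,c))\le2R,\qquad\dist(\nabla h(Ax_1),\cD(Ax_1,c))\le H\eta\sigma=\eta\mu R/H .
\]
So Lemma \ref{lem:refine} applies to step 2. It gives $x_2\in\cP(Ax_2,c_2)$, $H\|Ax_2-Ax_1\|\le2\eta R$ and $\|c_2-c\|\le\eta^2\sigma$. By Lemma \ref{lem:prox}(a,c),
\[
\dist(x_2,\cX^*(c_2))\le H\big(\|Ax_2-Ax_1\|+\|Ax_1-z(c)\|+\|z(c)-z(c_2)\|\big)\le(2\eta+\eta+\eta^2)R\le4\eta R .
\]
The induction hypothesis for step 3 gives $\|c'-c_2\|\le4\eta^2\sigma$. Hence $\|c'-c\|\le5\eta^2\sigma\le\eta_k\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

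(i) Let $k$ be the least index with $\eta_k\le\eta$, so that $2^k=O(\log(1/\eta))$. Compute $(x,c')=\Solve_k(x^0,0,R)$ and set $s=-c'$. The claims follow from Lemma \ref{lem:solve} and Lemma \ref{lem:prox}(c).

(ii) For $s\in\partial F(x)$, convexity gives $F(x)-F^*\le\|s\|\dist(x,\cX^*)$. Together with \eqref{eq:qg} and $1/\lambda\le\Lambda H^2/\mu$, this implies
\begin{equation}\label{eq:eb}
\dist(x,\cX^*)\le2\Lambda H^2\|s\|/\mu,\qquad F(x)-F^*\le2\Lambda H^2\|s\|^2/\mu .
\end{equation}
Begin with one proximal gradient step from $x^0$ with stepsize $1/M$, where $M=L\|A\|^2$. It yields $x$ and $s\in\partial F(x)$ with $\|s\|\le2M\|x-x^0\|$, and it decreases $F$ by at least $\frac M2\|x-x^0\|^2$. So $\|s\|^2\le8M(F(x^0)-F^*)$. By \eqref{eq:eb}, it suffices to reduce $\|s\|$ by the factor $4\kappa\sqrt{\Lambda/\epsilon}$.

Let $\Lambda_k=(2\eta_k)^{-1/2}$, so that $\Lambda_0=3$ and $\log\Lambda_k=\Theta(2^k)$. Starting with $k=0$, repeat the following while $s\ne0$. Compute
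\[(x',c')=\Solve_k\big(x,\,0,\,2\Lambda_kH^2\|s\|/\mu\big).\]
If $\|c'\|\le\|s\|/\Lambda_k$, accept the call and set $(x,s)\leftarrow(x',-c')$. Otherwise keep $(x,s)$ and increase $k$ by one. By Lemma \ref{lem:solve}, $s\in\partial F(x)$ throughout.

If $\Lambda_k\ge\Lambda$, the radius passed to $\Solve_k$ is valid by \eqref{eq:eb}. Then $\|c'\|\le2\eta_k\Lambda_k\|s\|=\|s\|/\Lambda_k$, and the call is accepted. Hence $2^k=O(\log\Lambda)$ at all times, and a call at level $k$ costs $O(2^k(\kappa+\chi\log\Lambda))$. Each accepted call lowers $\log\|s\|$ by $\Omega(2^k)$. The accepted calls that end before the target is met therefore cost $O((\kappa+\chi\log\Lambda)\log(\kappa\Lambda/\epsilon))$ in total. The rejected calls, at most one per level, and the final call add $O((\kappa+\chi\log\Lambda)\log\Lambda)$. \qed

\section{Lower bounds}

\subsection{Rational functions with prescribed poles}

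\begin{lemma}\label{lem:rat}
Let $0<\theta\le\frac1{64}$ and $u_0\in[-3\theta,0)$, let $J\ge1$ and $T\ge0$ be integers, and let $I=[2\theta,J^2]$. There is a finitely supported probability measure $\hat\sigma$ on $I$ with the following property. If $\pi_1,\dots,\pi_T\ge\frac12$, $N$ is a real polynomial of degree at most $T$, and $f(u)=N(u)/\prod_t(u+\pi_t)$, then
\[
\int f^2\,d\hat\sigma\ \ge\ \frac12f(u_0)^2\exp\Big(-6\sqrt{5\theta}\sum_{t=1}^T\big(\pi_t^{-1/2}+J^{-1}\big)\Big).
\]
\end{lemma}

\begin{proof}
The function $\zeta(u)=\sqrt{(2\theta-u)/(J^2-u)}$ maps the complement of $I$ in the Riemann sphere conformally onto the right half-plane. So $w=(\zeta(u)-\zeta(u_0))/(\zeta(u)+\zeta(u_0))$ maps it onto the unit disc. The inverse $u=\psi(w)$ is a rational function that sends $0$ to $u_0$ and the unit circle onto $I$. Let $\sigma$ be the image under $\psi$ of the uniform probability measure on the circle.

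The pole $-\pi_t$ corresponds to $w_t=\frac{1-k_t}{1+k_t}$, where $k_t=\zeta(u_0)/\zeta(-\pi_t)>0$ satisfies
\[
k_t^2=\frac{(2\theta-u_0)(J^2+\pi_t)}{(J^2-u_0)(2\theta+\pi_t)}\le5\theta\Big(\frac1{\pi_t}+\frac1{J^2}\Big)\le15\theta<\frac14 .
\]
For $k_t\le\frac12$ we have $w_t\ge e^{-3k_t}$. Since $f$ has no pole at infinity, the function
\[G(w)=f(\psi(w))\prod_t\frac{w-w_t}{1-w_tw}\]
is holomorphic near the closed disc. On the circle, $|G|=|f\circ\psi|$. The mean value property and the Cauchy--Schwarz inequality give
\[
\int f^2d\sigma\ge|G(0)|^2=f(u_0)^2\prod_tw_t^2\ge f(u_0)^2e^{-6\sum_tk_t},
\]
and $k_t\le\sqrt{5\theta}(\pi_t^{-1/2}+J^{-1})$.

It remains to discretize $\sigma$. Up to a scalar, every nonzero $f$ has the form $N(u)/\prod_t(1+\alpha_tu)$, where $\alpha_t\in[0,2]$ and the coefficient vector of $N$ has unit norm. These functions form a compact subset of $C(I)$. Their squares are therefore equicontinuous, and $\int f^2d\sigma$ has a positive minimum over them because $\sigma$ has infinite support. Partition $I$ into short intervals and move the mass of each to one of its points. If the intervals are short enough, the resulting measure satisfies $\int f^2d\hat\sigma\ge\frac12\int f^2d\sigma$ for all these functions at once.
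\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

\paragraph{Parameters.} The variable is $x=(x_1,x_2)\in\RR^{d_1}\times\RR^{d_1}$, and $a\in\RR^{d_1}$ is a unit vector. Both $d_1$ and $a$ are specified below. We use one of two settings.
\begin{itemize}
\item[(I)] $\theta=4/\chi^2$, $J=1+\lfloor\frac{\log(\Lambda/3)}{2\log\chi}\rfloor$, $\nu=0$, $Ax=x_1$ and $h(z)=\frac12\|z-a\|^2$.
\item[(II)] $\theta=4/\kappa^2$, $J=1$, $\nu=\theta$, $Ax=(x_1,\frac2\chi x_2)$ and $h(z_1,z_2)=\frac12\|z_1-a\|^2+\frac\mu2\|z_2\|^2$.
\end{itemize}
In both settings $\theta\le\frac1{64}$, $L=\|A\|=1$, $h$ is $\mu$-strongly convex, and $h(Ax)=\frac12\|x_1-a\|^2+\frac\nu2\|x_2\|^2$. The quantity $J/\sqrt\theta$ is at least $\chi\log\Lambda/(6\log\chi)$ in (I), and it equals $\kappa/2$ in (II). Choose the setting in which it is larger. It is then at least $\frac18(\kappa+\chi\log\Lambda/\log\chi)$, so
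\begin{equation}\label{eq:T}
84\,T\sqrt\theta/J<\tfrac12\log(1/\epsilon).
\end{equation}
Put $\lambda_0=\theta^J/(3J^2)$. In (I), the bounds $J^2\le4^{J-1}$ and $\chi^{2(J-1)}\le\Lambda/3$ give $\lambda_0\ge4/(\Lambda\chi^2)$. In (II), $\lambda_0=4/(3\kappa^2)$. Also $J\le\Lambda$. So in both settings
\begin{equation}\label{eq:lam}
\frac{\lambda_0}3\ge\frac1{\Lambda\kappa^2}=\frac{\mu}{\Lambda\chi^2},\qquad\frac{\lambda_0}{18J}\ge\frac1{6\Lambda^2\kappa^2}\ge(\kappa\Lambda)^{-3}\ge\sqrt\epsilon .
\end{equation}

\paragraph{A quadratic model.} For $j=0,\dots,J-1$ and $u\in I=[2\theta,J^2]$, let $\tau_j=\theta^j$ and
\[
\omega(u)=\sqrt{u^2+u-\theta},\qquad Q_j(u)=\tau_j\begin{pmatrix}u+1&\omega(u)\\ \omega(u)&u\end{pmatrix}.
\]
This matrix has determinant $\tau_j^2\theta$ and trace $\tau_j(2u+1)\le3J^2\tau_j$, so $Q_j(u)\succeq\lambda_0\mathrm{Id}$. Define
\[
E_j(u)=\det\big(Q_j(u)+\operatorname{diag}(1,\nu)\big)=\tau_j^2\theta+\tau_ju+\nu\big(\tau_j(u+1)+1\big).
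\]
It equals $\tau_j(u+\tau_j\theta)$ in (I) and $(1+\theta)u+3\theta$ in (II). Hence its root $u_j$ lies in $[-3\theta,0)$, and
\begin{equation}\label{eq:E}
0<E_j(u)\le3\tau_ju\le3\tau_j\omega(u)\qquad\text{on }I .
\end{equation}

Apply Lemma \ref{lem:rat} with $u_0=u_j$ to obtain a measure $\hat\sigma_j$, with atoms $u_{ji}$ of mass $m_{ji}$. Each of $x_1$ and $x_2$ has one \emph{main} coordinate for every pair $(j,i)$, and $T+1$ \emph{spare} coordinates with unit vectors $e_1,\dots,e_{T+1}$. This fixes $d_1$. Let $a_{ji}=\sqrt{m_{ji}/J}$, and let $a$ vanish on the spare coordinates. Let $Q$ act as $Q_j(u_{ji})$ on the pair $(x_{1,ji},x_{2,ji})$ and as the identity on the spare coordinates. The function
\[F_Q(x)=h(Ax)+\tfrac12\langle x,Qx\rangle\]
is nonnegative and $\lambda_0$-strongly convex, and $F_Q(0)=\frac12$. Solving a $2\times2$ system in each block shows that its minimizer $x^\circ$ has
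\begin{equation}\label{eq:xstar}
x^\circ_{2,ji}=-a_{ji}\,\tau_j\,\omega(u_{ji})/E_j(u_{ji}).
\end{equation}

\paragraph{What proximal steps can reach.} Let $\pi(\xi)=\frac12(1+\xi^{-1}+\theta\xi)$, which is at least $\frac12$ for $\xi>0$. With $\xi=\gamma\tau_j$,
\begin{equation}\label{eq:res}
(\mathrm{Id}+\gamma Q_j(u))^{-1}=\frac1{2\xi\,(u+\pi(\xi))}\begin{pmatrix}1+\xi u&-\xi\omega(u)\\-\xi\omega(u)&1+\xi(u+1)\end{pmatrix}.
\end{equation}
Given stepsizes $\gamma_1,\dots,\gamma_t$, put $\Delta_{j,t}(u)=\prod_{l\le t}(u+\pi(\gamma_l\tau_j))$. Let $\cS_1^t$ and $\cS_2^t$ be the subspaces of $\RR^{d_1}$ that consist of the vectors whose spare part lies in the span of $e_1,\dots,e_t$ and whose main coordinates have the respective forms
\[
a_{ji}\,\frac{U_j(u_{ji})}{\Delta_{j,t}(u_{ji})}\qquad\text{and}\qquad a_{ji}\,\frac{\omega(u_{ji})\,W_j(u_{ji})}{\Delta_{j,t}(u_{ji})},
\]
for real polynomials with $\deg U_j\le t$ and $\deg W_j\le t-1$. Then $a\in\cS_1^0$, $\cS_2^0=\{0\}$, and both subspaces increase with $t$. Since $\omega^2$ is a quadratic polynomial, \eqref{eq:res} gives
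\begin{equation}\label{eq:step}
(\mathrm{Id}+\gamma_{t+1}Q)^{-1}(\cS_1^t\times\cS_2^t)\subseteq\cS_1^{t+1}\times\cS_2^{t+1}.
\end{equation}

We claim that, whatever the stepsizes $\gamma_1,\dots,\gamma_T$ are,
\begin{equation}\label{eq:claim}
x_2\in\cS_2^T+\RR e_{T+1}\quad\Longrightarrow\quad F_Q(x)-F_Q(x^\circ)>\epsilon/2 .
\end{equation}
Let $W_j$ be polynomials representing $x_2$, and put $f_j=1+E_jW_j/(\tau_j\Delta_{j,T})$. This is a polynomial of degree at most $T$ divided by $\Delta_{j,T}$, and $f_j(u_j)=1$. By \eqref{eq:xstar} and \eqref{eq:E},
\[
|x_{2,ji}-x^\circ_{2,ji}|=a_{ji}\frac{\tau_j\omega(u_{ji})}{E_j(u_{ji})}|f_j(u_{ji})|\ge\tfrac13a_{ji}|f_j(u_{ji})| .
\]
Hence $\|x-x^\circ\|^2\ge\frac1{9J}\int f_j^2\,d\hat\sigma_j$ for every $j$.

Next we find a scale that the stepsizes have neglected. We have $\pi(\xi)^{-1/2}\le\sqrt2\min\{\sqrt\xi,1,(\theta\xi)^{-1/2}\}$. For fixed $\gamma$, the numbers $\gamma\tau_j$ form a geometric sequence with ratio $\theta$, so at most one of them lies in $[1,1/\theta)$. Summing separately below, inside and above this range gives
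\[
\sum_{j=0}^{J-1}\pi(\gamma\tau_j)^{-1/2}\le\sqrt2\Big(1+\frac2{1-\sqrt\theta}\Big)\le5 .
\]
By averaging, some $j$ has $\sum_{t\le T}(\pi(\gamma_t\tau_j)^{-1/2}+J^{-1})\le6T/J$. Since $36\sqrt5\le84$, Lemma \ref{lem:rat} for this $j$, together with \eqref{eq:T} and \eqref{eq:lam}, gives
\[
F_Q(x)-F_Q(x^\circ)\ge\frac{\lambda_0}2\|x-x^\circ\|^2\ge\frac{\lambda_0}{36J}\,e^{-84T\sqrt\theta/J}>\frac\epsilon2 .
\]
This proves \eqref{eq:claim}.

\paragraph{Hiding the basis.} We may assume that the method makes exactly $T$ queries. While answering them, we build linear isometries $V_k$, $k=1,2$, from growing subspaces of $\RR^{d_1}$ into $\RR^{d_1}$. We keep the range of $V_k$ inside $\cS_k^t$ after $t$ queries, and write $V(x_1,x_2)=(V_1x_1,V_2x_2)$. Initially $V_1$ is the identity on $\RR a$, and $V_2$ is defined on $\{0\}$.

Let $((v_1,v_2),\gamma_{t+1})$ be the next query. If $v_k$ is outside the domain of $V_k$, extend $V_k$ by sending the normalized component of $v_k$ orthogonal to that domain to $e_{t+1}$. This is an isometry because $e_{t+1}\perp\cS_k^t$. Compute $y=(\mathrm{Id}+\gamma_{t+1}Q)^{-1}Vv$. By \eqref{eq:step}, and because $Q$ is the identity on the spare coordinates, $y\in\cS_1^{t+1}\times\cS_2^{t+1}$. If $y_k$ is outside the range of $V_k$, then the domain of $V_k$ is a proper subspace. In that case, extend $V_k$ by sending a unit vector orthogonal to its domain to the normalized component of $y_k$ orthogonal to its range. Answer the query with $V^{-1}y$.

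When the method outputs $x$, extend $V$ to $x$ as for a query, using $e_{T+1}$. Then complete $V_1$ and $V_2$ to orthogonal matrices. All the answers are correct for $g_0(x)=\frac12\langle Vx,QVx\rangle$. Since $V_1a=a$, we have $h(Ax)+g_0(x)=F_Q(Vx)$, with minimizer $x^*=V^{-1}x^\circ$. By \eqref{eq:claim}, the output has gap greater than $\epsilon/2$ for this objective.

\paragraph{Making the instance polyhedral.} Take an orthonormal eigenbasis of $Q$ that consists of two vectors from each block and the spare unit vectors, and apply $V^{-1}$ to it. In the resulting coordinates, $g_0$ is a sum of univariate convex quadratics. Call the $T$ answers, $0$ and $x^*$ the \emph{marked} points, and choose $M$ larger than all their norms. In each coordinate, replace the quadratic by its piecewise linear interpolant on $[-M,M]$, with breakpoints that include $\pm M$ and the coordinates of the marked points. Set it to $+\infty$ outside $[-M,M]$. Let $g$ be the sum of these functions.

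Then $g$ is polyhedral and convex, and $g\ge g_0$ with equality at the marked points. So each answer still minimizes its proximal problem, and the method runs on $g$ exactly as it did on $g_0$. Likewise, $x^*$ still minimizes $F=h(A\cdot)+g$, with the same optimal value. It follows that $F(0)-F^*\le\frac12$, that the output has gap greater than $\epsilon/2$, and that
\begin{equation}\label{eq:qg0}
F(x)-F^*\ge\tfrac{\lambda_0}2\|x-x^*\|^2\qquad\text{for all }x .
\end{equation}
By \eqref{eq:lam}, this gives the required growth.

It remains to bound the Hoffman constants. We show that
\begin{equation}\label{eq:Hcell}
H_\cC(A)\le\chi/\sqrt2\qquad\text{for every box $\cC$ aligned with these coordinates.}
\end{equation}
Every cell of $g$ is such a box, because $g$ is separable. In (II), $A$ is invertible with $\|A^{-1}\|=\chi/2$, which gives \eqref{eq:Hcell}.

In (I), up to the isometry $V$, both $A$ and $\cC$ split over the blocks and the spare coordinates, so it suffices to treat each part separately. On a spare coordinate, $A$ acts as $0$ or $1$. In a block, the eigenvectors are $(\cos\alpha,\sin\alpha)$ and $(-\sin\alpha,\cos\alpha)$ with $\tan2\alpha=2\omega$. So $A$ is the linear functional with coefficients $\cos\alpha$ and $-\sin\alpha$. Since $\omega^2\ge\theta$, both coefficients have absolute value at least
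\[
|\sin\alpha\cos\alpha|=(\omega^{-2}+4)^{-1/2}\ge(\chi^2/4+4)^{-1/2}\ge\sqrt2/\chi .
\]
From any point of a rectangle, any attainable value of the functional can be reached by moving each coordinate only in the direction that brings the value closer to the target. The total movement is at most $\chi/\sqrt2$ times the change in value. This proves \eqref{eq:Hcell}, so the instance belongs to $\mathcal I(\chi,\mu,\Lambda)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

We pass to a flattened epigraph. Keep $Q$, $A$ and $h$, and fix $M=1+\max\{\Gamma,\|x^\circ\|\}$ in advance. The values and slopes of any interpolant $g$ as above are bounded in terms of $\|Q\|$, $M$ and $d_1$ alone. So we can also fix in advance $\delta\in(0,1/M]$ such that, for every such $g$, the function $\delta g$ is $1$-Lipschitz and smaller than $M$ on its domain. The variable is $(x,t)$, the linear map is $(x,t)\mapsto Ax$, and $q=(0,1/\delta)$.

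Answer the queries by projecting onto $\cE=\{(x,t):\delta g_0(x)\le t\}$. By the optimality conditions, the projection of $(v,t')$ satisfies $Vx=(\mathrm{Id}+\gamma Q)^{-1}Vv$ for some $\gamma\ge0$ that is determined by $Vv$ and $t'$. So $V$ can be built as before. (If $\gamma=0$, use an arbitrary positive stepsize in the definition of the next subspaces.) Stop early if an answer has norm greater than $\Gamma$.

Complete $V$, and build $g$ with $0$, $x^*$ and the $x$-parts of the answers of norm at most $\Gamma$ as marked points. Let
\[\cX=\{(x,t):\delta g(x)\le t\le M\}.\]
This polytope is contained in $\cE$ and contains those answers, so they are also the projections onto $\cX$. On $\cX$, the objective equals $F(x)+e/\delta$, where $F=h(A\cdot)+g$ and $e=t-\delta g(x)\in[0,M]$. Its minimum is $F^*$, and its value at the origin is $F(0)$. If we did not stop early, the output is infeasible or has gap greater than $\epsilon/2$, by \eqref{eq:claim}.

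Suppose that we stopped early. Let $\cE_M$ be the part of $\cE$ where $t\le M$ and $x$ lies in the box $\operatorname{dom}g$. The projection of the last query onto $\cE_M$ has norm greater than $\Gamma$. Otherwise the added constraints would be inactive there, and it would be the projection onto $\cE$. As further breakpoints are added, $\cX$ tends to $\cE_M$ in Hausdorff distance, and the projections of a fixed point converge. With enough breakpoints, the projection of the last query onto $\cX$ therefore has norm greater than $\Gamma$.

Finally, we check that the instance is in $\mathcal I(\chi,\mu,\Lambda)$. Because $\delta g$ is $1$-Lipschitz, the squared distance from $(x,t)\in\cX$ to the optimum $(x^*,\delta g(x^*))$ is at most $3\|x-x^*\|^2+2e^2$. Also $e/\delta\ge e^2$. With \eqref{eq:qg0}, this gives \eqref{eq:qg} with constant $\lambda_0/3$, which suffices by \eqref{eq:lam}.

The faces of $\cX$ are of three kinds, according to the sign of the $t$-coefficient of a functional that exposes them: the graph of $\delta g$ over a cell, the top $t=M$ over a face of $\operatorname{dom}g$, or all of $\cX$ over a face of $\operatorname{dom}g$. In each case the face lies over a box $\cC$. A move from $x$ to $x'$ in $\cC$ lifts to a move within the face that changes $t$ by at most $\|x-x'\|$. By \eqref{eq:Hcell}, every face has Hoffman constant at most $\chi$. \qed

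\section{Linear and quasi-linear utilities}

\subsection{Proof of Lemma \ref{lem:market}}

A face $\cC$ of the feasible set is obtained by fixing some bids at zero. Let $b,b'\in\cC$. View $b'-b$ as a flow in the bipartite graph between the buyers and the items, where the item side includes a node $0$ in the QL case. The flow is conserved at every buyer. Decompose it into cycles and simple paths that agree with it in sign on every edge, with each path leading from a source to a sink. The net inflow is $p_j(b')-p_j(b)$ at item $j$, and minus the sum of these numbers at node $0$. So the paths have total weight at most $\|p(b')-p(b)\|_1\le\sqrt m\,\|Ab'-Ab\|$.

Let $b''$ be $b$ plus the path flows. Each coordinate of $b''$ lies between those of $b$ and $b'$, and the budget constraints still hold. Hence $b''\in\cC$ and $Ab''=Ab'$. Each path has at most $2\min\{n,m\}$ edges, so $\|b''-b\|\le\sqrt{2m\min\{n,m\}}\,\|Ab'-Ab\|$. Also $\|A\|\ge1$, so $H\ge1/\|A\|$. \qed

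\subsection{Proof of Corollary \ref{cor:market}}

The extended objective has the same gradient as that of \eqref{eq:shm} wherever all prices lie in $[\underline p/2,2\bar p]$. Hence the solutions of \eqref{eq:shm} minimize it, and its optimal prices are $p^*$. Apply Theorem \ref{thm:upper}(i) with $H$ from Lemma \ref{lem:market}, with $\eta=\epsilon\underline p/\|B\|_1\le\frac12$, and with $R=\sqrt2\|B\|_1$, which bounds the diameter of the feasible set. This gives the iteration count. Since $H\ge\sqrt2$, it also gives $\|p(b)-p^*\|\le\epsilon\underline p$ and $\|s\|\le\epsilon/2$.

In particular, all prices $p_j(b)$ lie in $[\underline p/2,2\bar p]$. So $b$ is optimal for \eqref{eq:shm} with $\langle s,b\rangle$ subtracted from the objective. Adding $s_{i0}$ to all cost coefficients of buyer $i$ changes the objective by a constant (take $s_{i0}=0$ in the linear case). The result is \eqref{eq:shm} for the valuations $v'_{ij}=v_{ij}e^{s_{ij}-s_{i0}}$, and $|s_{ij}-s_{i0}|\le\epsilon$. \qed

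\end{document}
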